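\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{\bf Penalized likelihood for smooth patterns and tall spikes is NP-hard for spline penalties of order two or more}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study equispaced data made of a smooth curve, Gaussian errors with standard deviation $\sigma$, and spikes of height $\mu$, as in the \emph{smoothEM} model of Dang, Cremona and Chiaromonte. Their convergence guarantees are local and treat the curve as known. We ask whether a global guarantee is possible when the curve is fitted by maximum likelihood with a smoothing spline penalty. For $\mu<2\sigma$, the EM algorithm converges geometrically from every start. For $\mu>2\sigma$ and every penalty of order at least two, we prove that it is NP-hard to approximate the fitted curve within a small constant in root mean square, or the spike labels up to a small constant fraction of errors. This is a worst-case statement over the responses and the smoothing parameter, and it holds for any fixed, known, rational mixture parameters with $\mu>2\sigma$. For polynomially bounded responses, the optimal value can still be found within $\epsilon$ at a cost polynomial in $1/\epsilon$. Under the Exponential Time Hypothesis, some power of $1/\epsilon$ is necessary in the hard case.
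\end{abstract}

\section{Introduction and Motivation}

Many signals combine a smooth trend with occasional spikes, and each component gets in the way of estimating the other. \citet{dang} address this with \emph{smoothEM}, which combines penalized spline smoothing with an Expectation-Maximization (EM) algorithm run on the residuals. Building on \citet{bwy}, they give geometric convergence bounds for the mixture parameters. These bounds concern the case where the curve is known and the algorithm starts near the truth. One would like to extend them to the joint fit of curve and spikes, from an arbitrary start, if necessary with a better algorithm.

The existing literature gives some reason for hope, since many non-convex fitting problems on a line can be solved exactly in polynomial time. Examples are $\ell_0$ spike inference \citep{jewell}, cubic smoothing splines with jumps \citep{storath}, and outlier removal under a first order penalty \citep{bhathena}. Approximation schemes exist for banded quadratic problems with indicator variables \citep{gomez}. Hardness is known for Gaussian mixture likelihoods \citep{tosh} and for mixed linear regression \citep{yi}, but the proofs choose points or covariates in a space of growing dimension. Polynomial problems with a chain structure can also be hard \citep{cifuentes,bienstock}, when the polynomials may be chosen at will. None of this freedom is available for a smoothing spline on a regular grid, and we know of no earlier hardness result in that setting.

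In this article, we show that the joint fit is nevertheless hard, and we find the spike height at which it becomes so. The design is $x_i=i/n$, and the model says that the departures $y_i-f(x_i)$ are independent with distribution
\begin{equation}\label{model}
\alpha N(0,\sigma^2)+(1-\alpha)N(\mu,\sigma^2).
\end{equation}
We denote its density by $g$, and take $\alpha\in(1/2,1)$, $\mu>0$ and $\sigma>0$ to be fixed, known and rational. The natural joint criterion is the penalized negative log-likelihood
\begin{equation}\label{J}
J(f)=-\sum_{i=1}^n\log g\{y_i-f(x_i)\}+\frac{n\lambda}{2\sigma^2}\int_0^1\{f^{(q)}(x)\}^2dx ,
\end{equation}
minimized over functions with a square integrable $q$th derivative, where $n>q$. A minimizer labels observation $i$ as a spike if its posterior spike probability exceeds $1/2$.

For $\mu\le2\sigma$ the criterion is convex. We prove that for every $\mu>2\sigma$ and $q\ge2$, even a coarse approximation of its minimizer is NP-hard in the worst case. This includes the cubic smoothing spline, $q=2$. It remains true when $\lambda$ is confined to $[n^{-\gamma},2n^{-\gamma}]$ for any rational $\gamma\in(0,2q)$, and hence at the usual order $\lambda\asymp n^{-2q/(2q+1)}$.

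Section~2 reviews the tools we need. Section~3 describes the construction, and Section~4 states the results. Section~5 discusses their scope. Complete proofs are in the Supplementary Material, which follows the discussion.

\section{Technical background}

In this section and in the proofs we rescale the responses so that $\sigma=1$.

\subsection{Smoothing splines on a grid}

Let $h=n\lambda^{1/(2q)}$ be the bandwidth, measured in grid steps. The smoothing spline maps responses to fitted values through the matrix
\[
H=(I+h^{2q}D^\top R^{-1}D)^{-1},
\]
where $D$ takes $q$th differences and $R$ is the Gram matrix of the cardinal B-splines of order $q$; see \citet{reinsch} for $q=2$. We have $0\prec H\preceq I$, and the range of $I-H$ is the orthogonal complement of the polynomials of degree less than $q$. The matrix $R$ is banded and Toeplitz. Its symbol is a polynomial $\varrho(u)$ of degree $q-1$ in $u=2-2\cos\omega$, which is positive on $[0,4]$ and has $\varrho(0)=1$.

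Away from the boundary, $H_{ii'}$ is close to $h^{-1}k\{(i-i')/h\}$. Here $k$ is the equivalent kernel \citep{silverman}, with Fourier transform $\hat k(\omega)=1/(1+\omega^{2q})$:
\begin{equation}\label{kernel}
k(x)=\frac1{2q}\sum_{l=1}^q\zeta_le^{-\zeta_l|x|},\qquad \zeta_l=e^{\ii\pi(2l-q-1)/(2q)} .
\end{equation}
For $q\ge2$, the two terms that decay most slowly add up to $\Real(ae^{-\zeta|x|})$, where $\zeta=\zeta_q$ and $a=\zeta/q$. Since $\zeta$ is not real, the tails of $k$ oscillate.

\subsection{EM algorithm and posterior memberships}

We use the variational form of EM \citep{hathaway,neal}. Write the probability that observation $i$ is a spike as $(1+m_i)/2$, and call $m_i\in[-1,1]$ its membership. Put
\[
\nu=\frac\mu2,\quad \beta=\nu^2,\quad \omega_0=\frac12\log\frac{\alpha}{1-\alpha},\quad
\Phi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m).
\]
The series $\Phi(m)=m^2/2+m^4/12+\cdots$ has positive coefficients, and $\Phi''(m)=1/(1-m^2)$. Up to an explicit constant,
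\[
-\log g(r)=\min_{|m|\le1}\Big\{\frac12(r-\nu-\nu m)^2-\frac\beta2m^2+\Phi(m)+\omega_0m\Big\},
\]
and the minimum is attained at the posterior membership $m=\tanh\{\nu(r-\nu)-\omega_0\}$. Insert this in \eqref{J} and minimize over $f$ first. The fitted values are $H(y-\nu\mathbf 1-\nu m)$, and what remains, up to an explicit constant depending on $y$ and $\lambda$, is
\begin{equation}\label{F}
F(m)=\sum_{i=1}^n\Phi(m_i)-\frac\beta2m^\top Hm-b^\top m,\qquad b=\nu(I-H)y-\omega_0\mathbf 1 .
\end{equation}
Thus the minimizers of $F$ are the posterior memberships of the minimizers of $J$. One EM iteration is the map $m\mapsto\tanh(\beta Hm+b)$, applied coordinatewise, and every minimizer is a fixed point.

\subsection{The Partition problem}

Given positive integers $w_1,\dots,w_N$ with sum $W$, \textsc{Partition} asks whether $w^\top z=0$ for some $z\in\{-1,1\}^N$. It is NP-complete \citep{karp}.

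The Exponential Time Hypothesis (ETH) implies that, for some $c>0$, 3-SAT formulas with $L$ variables and clauses in total cannot be decided in time $O(2^{cL})$ \citep{ipz}. The textbook reduction through Subset Sum produces $O(L)$ integers with $O(L)$ digits each. Under ETH there is therefore a $c>0$ such that \textsc{Partition} cannot be solved in time $W^c$ times a polynomial in the input length.

\section{The construction}

If $|b_i|$ is very large, the membership $m_i$ is frozen at $\pm1$ and contributes only a linear term to the rest of \eqref{F}. The responses therefore let us choose a set of \emph{active} sites, and arbitrary linear terms on that set. They do not let us choose the interactions, which are translation invariant and decay exponentially with distance.

We get around this in two ways. Since $\beta>1$, a suitable group of active sites, of width comparable to $h$, has a singular Hessian. Such a \emph{block} behaves like a single real variable, and it responds to interactions however weak they are. Since the kernel oscillates, we can also place three blocks so that the middle one barely interacts with its neighbors, while the outer two still interact across it.

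\subsection{The reduction, step by step}

Let $\tau$ be very small and let $\eta=\tau^{1/4}$. We use $3N$ blocks, with variables $\xi=(s_j,t_j,s'_j)_{j=1}^N$, and make $F$ reproduce
\begin{equation}\label{P}
P(\xi)=\frac{\tau^4}2\Big\{\rho_1\sum_{j=1}^N(s'_j-s_j-\eta w_jt_j)^2+\rho_2\sum_{j=0}^N(s_{j+1}-s'_j)^2\Big\}+\kappa\sum_{j=1}^N(t_j^2-\tau^4)^2 .
\end{equation}
Here $\rho_1,\rho_2,\kappa$ are positive, and $s'_0=0$ and $s_{N+1}=\eta\tau^2/4$ are constants. The last sum forces $t_j\approx\tau^2z_j$ with $z_j=\pm1$. The variables $s_j,s'_j$ carry the partial sums of $w^\top z$, so minimizing $P$ amounts to minimizing $(w^\top z-1/4)^2$. The steps are as follows.
\begin{enumerate}[label=S\arabic*]
\item Choose the shape of a block, and adjust $\lambda$ so that its Hessian is singular to high accuracy.
\item Arrange the blocks in $N$ triples, with neighbors in a triple placed near a zero of their interaction.
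\item Put a few more active sites, called a \emph{link}, between such neighbors. Use them to set the coefficients of $s_jt_j$ and $t_js'_j$.
\item Perturb the memberships within each block to set the coefficients of the squares.
\item Add a long row of slightly denser blocks, called the \emph{amplifier}. It copies the sign of $s_1$ to a positive fraction of the design.
\item Convert the active set and its linear terms into responses $y$.
\end{enumerate}

\subsection{Remarks on the construction}

Carrying partial sums along a chain is a standard device \citep{cifuentes,bienstock}. Producing a desired interaction by eliminating the stiff directions of a larger system is the idea behind perturbation gadgets in quantum complexity \citep{kkr}, where it has also been used with only local fields as input \citep{schuch}. Our contribution is to carry this out on a line, with a fixed scalar likelihood and the fixed interactions of a smoothing spline. For the value of the minimum, Step S5 can be omitted. Its role is to turn a tiny difference in $J$ into a large difference between fitted curves.

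\section{Theoretical guarantees and their limits}

The input consists of rational $y$ and $\lambda$, written in binary. We let $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$, and call $f$ \emph{$\epsilon$-optimal} if $J(f)\le\min J+\epsilon$. The first theorem collects what can be done. Its arguments are standard.

\begin{theorem}[\textbf{Global guarantees}]\label{upper}
Fix $q\ge1$, and let $n^{-2q}\le\lambda\le1$ and $0<\epsilon<1$.
\begin{enumerate}[label=(\alph*)]
\item If $\mu<2\sigma$, then $J$ has a unique minimizer $\hat f$. From any initial memberships, the EM iterates satisfy $\|f_t-\hat f\|_n\le\mu\{\mu/(2\sigma)\}^{2t}$.
\item If $\mu\le2\sigma$, an $\epsilon$-optimal curve can be found in time polynomial in the input length and $\log(1/\epsilon)$.
\item For every $\mu$, an $\epsilon$-optimal curve can be found in $\mathrm{poly}(n,\|y\|_\infty)\,\epsilon^{-q}$ arithmetic operations and evaluations of $\log g$.
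\end{enumerate}
\end{theorem}

Our main result shows that, for $q\ge2$, the restriction on $\mu$ in (b) cannot be relaxed unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[\textbf{Hardness above two standard deviations}]\label{lower}
Fix $q\ge2$, parameters in \eqref{model} with $\mu>2\sigma$, and a rational $\gamma\in(0,2q)$. There are constants $c,C>0$ such that each of the following tasks is NP-hard on inputs with $n^{-\gamma}\le\lambda\le2n^{-\gamma}$ and $\|y\|_\infty\le n^C$.
\begin{enumerate}[label=(\alph*)]
\item Find fitted values $f$ with $\|f-\hat f\|_n\le c\sigma$ for some minimizer $\hat f$ of $J$.
\item Find spike labels that differ from those of some minimizer at no more than $cn$ design points.
\item Given also $\epsilon>0$ in binary, compute $\min J$ to within $\epsilon$, or find an $\epsilon$-optimal curve.
\end{enumerate}
Under ETH, task (c) cannot be done in time $\epsilon^{-c}$ times a polynomial in the input length.
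\end{theorem}

We add three comments. First, the theorem applies to every algorithm. Unless $\mathrm P=\mathrm{NP}$, no method with polynomial cost per iteration has a global geometric rate whose prefactor and inverse contraction gap are polynomial in the input length. No polynomial time choice of starting points can repair this.

Second, Theorem~\ref{upper}(c) has the right form under ETH. For the optimal value, a dependence on accuracy of the form $\epsilon^{-\Theta(1)}$ is both attainable and necessary. We do not determine the exponent.

Third, in the signal to noise units $\mu/(6\sigma)$ of \citet{dang}, the threshold is $1/3$. Their simulations range from $0.2$ to $2$, and their local bounds are meant for large spikes. The regime in which spikes are easy to recognize given the curve is thus one in which the joint fit is hard in the worst case.

\section{Discussion}

We have shown that for smoothing spline penalties of order at least two, penalized likelihood in the \emph{smoothEM} model passes from polynomial time to NP-hard exactly at $\mu=2\sigma$. This does not contradict the local theorems of \citet{dang}, and their procedure is not defined as a minimizer of \eqref{J}. It limits what any extension of those theorems to the joint criterion can promise.

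The hard inputs are tuned to many digits and are not typical draws from \eqref{model}. Their competing solutions have nearly equal likelihoods, as Theorem~\ref{upper}(c) requires. The results therefore do not exclude efficient estimators with good statistical risk. They show that a guarantee of efficiently approaching the global optimum needs an assumption on the input.

We have treated splines with a knot at every design point and spikes of equal height. For $q=1$ the kernel is positive and Step S2 is impossible. We do not know whether Theorem~\ref{upper}(b) then extends to all $\mu$.

\appendix
\section*{Supplementary Material}
\section{Proofs and technical details}

\subsection{Proof of Theorem \ref{upper}}

(a) The map $m\mapsto\tanh(\beta Hm+b)$ has Lipschitz constant $\beta<1$ in the Euclidean norm. It has a unique fixed point $\hat m$, and $\|m_t-\hat m\|\le2\sqrt n\beta^t$. The corresponding fitted values differ by $\nu H(m_t-\hat m)$.

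For the other parts, measure distance in grid steps. The inequality $J(\hat f)\le J(0)$ bounds the fitted values and the roughness of $\hat f$ by a polynomial in $n$ and $\|y\|_\infty$. Taylor's formula on $q$ consecutive sites then gives such a bound for the derivatives of order less than $q$.

(b) We have $1-\beta\le(-\log g)''\le1$. So for $\beta\le1$, the criterion is a smooth convex function of the fitted values, with a minimizer in a known ball. The ellipsoid method minimizes such a function to accuracy $\epsilon$ in the stated time \citep{gls}.

(c) Take as the state at each site the value of $f$ and of its first $q-1$ derivatives. The least roughness between two adjacent sites is a fixed quadratic form in their states, attained by Hermite interpolation. Hence $J$ becomes a sum of functions of adjacent states, with Hessian of norm $O(n^{2q})$. Its gradient vanishes at a minimizer. Rounding the optimal states to a grid of mesh $\sqrt\epsilon/\mathrm{poly}(n)$ therefore costs at most $\epsilon$. There are $\mathrm{poly}(n,\|y\|_\infty)\epsilon^{-q/2}$ grid states per site, and dynamic programming over pairs of adjacent states finds the best sequence. \qed

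\subsection{Proof of Theorem \ref{lower}}

Let $w_1,\dots,w_N$ be an instance of \textsc{Partition}. Take $n$ to be a fixed power of its length, and above a fixed threshold, so that $N\log(nW)=o(n^{\gamma/(2q)})$. Put
\[
\tau=(nW)^{-C_0},\qquad\eta=\tau^{1/4},
\]
where $C_0$ is a large integer. Constants $c,C$ may change from line to line. They depend on the fixed parameters, but not on the instance or on $C_0$. We write $O^*(x)$ for a quantity bounded by $(nW)^Cx$. For fixed $r>0$, a term $O^*(\tau^r)$ can be made smaller than any given power of $1/(nW)$ by increasing $C_0$. We use this finitely many times.

The bandwidth will satisfy $h\asymp n^{1-\gamma/(2q)}$. Hence $h\to\infty$ and $Nh\log(1/\tau)=o(n)$, and $e^{-cn/h}$ is smaller than every fixed power of $\tau$.

\subsubsection*{The kernel and the active set}

Let $k_h$ be the sequence on $\mathbb Z$ with Fourier series $\varrho(u)/\{\varrho(u)+h^{2q}u^q\}$.

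\begin{lemma}\label{lkernel}
For large $h$,
\[
k_h(i)=\frac1h\sum_{l=1}^qa_{l,h}e^{-\zeta_{l,h}|i|/h},\qquad\text{where }\zeta_{l,h}\to\zeta_l\text{ and }a_{l,h}\to\frac{\zeta_l}{2q}.
\]
If $n/8\le i'\le7n/8$, then $|H_{ii'}-k_h(i-i')|\le n^Ce^{-cn/h}$ for all $i$.
\end{lemma}

\begin{proof}
The symbol is a proper rational function of $u$. It has $q$ simple poles $u_l\sim-\zeta_l^2/h^2$, with residues asymptotic to $-u_l/q$. Write $u_l=2-2\cosh(\zeta_{l,h}/h)$. The Fourier coefficients of $1/(u-u_l)$ are $e^{-\zeta_{l,h}|i|/h}/\{2\sinh(\zeta_{l,h}/h)\}$, which gives the formula.

Column $i'$ of $H$ is the vector $f$ in the solution of $R\phi=Df$ and $f+h^{2q}D^\top\phi=\mathbf 1_{\{i'\}}$. On $\mathbb Z$, these equations are solved by $f=k_h(\cdot-i')$ and a sequence $\phi$ whose symbol has the same poles. Both sequences are bounded by $n^Ce^{-c|i-i'|/h}$. As $D$ and $R$ are banded, their truncations solve the finite equations up to errors of size $n^Ce^{-cn/h}$. Now use $\|R^{-1}\|\le C$ and $\|H\|\le1$.
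\end{proof}

Let $K$ be the matrix with entries $\beta k_h(i-i')$. For a set $A$ of sites and $b\in\mathbb R^A$, define on $[-1,1]^A$
\[
F_A(m)=\sum_{i\in A}\Phi(m_i)-\tfrac12m^\top K_{AA}m-b^\top m .
\]
A \emph{near-minimizer} of a function will mean a point whose value is within $\tau^{10}$ of the minimum.

\begin{lemma}\label{ldata}
Let $h$ be rational, $A\subset[n/8,7n/8]$ and $\|b\|_\infty\le n$. From $h$, $A$ and an approximation of $b$ within $\tau^{20}$, one can compute in polynomial time rational responses with $\|y\|_\infty\le n^C$, and a number $J_0$, such that
\[
|\min J-J_0-\min F_A|\le\tau^{10}.
\]
The memberships of every minimizer of $J$, restricted to $A$, form a near-minimizer of $F_A$.
\end{lemma}

\begin{proof}
Set
\[
\tilde b_i=b_i-\beta\sum_{i'\notin A}(-1)^{i'}H_{ii'}\quad(i\in A),\qquad\tilde b_i=(-1)^in^2\quad(i\notin A).
\]
By solving a Vandermonde system, change $\tilde b_1,\dots,\tilde b_q$ by at most $n^C$ so that $\tilde b+\omega_0\mathbf 1$ is orthogonal to the polynomials of degree less than $q$. The vector with entries $(-1)^i\binom q{i-1}$, for $i\le q+1$, is orthogonal to them too. Adding a multiple of it restores $(-1)^i\tilde b_i\ge n^2$ for all $i\notin A$.

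Take $y=\nu^{-1}(I-H)^+(\tilde b+\omega_0\mathbf 1)$, where $+$ denotes the pseudo-inverse. The linear term in \eqref{F} is then $\tilde b$. Repeated summation shows that the nonzero singular values of $D$ are at least $n^{-q}$, so $\|y\|_\infty\le n^C$.

At a minimizer of $F$, the fixed point equation gives $|m_i-(-1)^i|\le e^{-n^2}$ outside $A$. Setting these coordinates to $(-1)^i$ changes $F$ by at most $e^{-n}$. With them fixed, $F$ equals $F_A$ plus an explicit constant, up to a uniform error $n^Ce^{-cn/h}$ by Lemma~\ref{lkernel}. Approximating $b$ and rounding $y$ add a uniform error $O^*(\tau^{20})$.
\end{proof}

\subsubsection*{The blocks}

Let $\varpi$ be the probability measure with density $1-|x|$ on $[-1,1]$. For $\ell\ge0$, let $\mathcal K_\ell$ be the operator on $L_2(\varpi)$ with kernel $k\{\ell(x-x')\}$. Denote its largest eigenvalue by $\Lambda=\Lambda(\ell)$, and a corresponding unit eigenfunction by $\psi_\ell$. Define
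\begin{gather*}
E=\int\psi_\ell(x)e^{-\zeta\ell x}d\varpi(x),\qquad e_\pm(x)=\Real(\ii\bar Ee^{\pm\zeta\ell x}),\\
\Theta(\ell)=-\Real(\bar E^2/a)+\langle e_-,(\Lambda-\mathcal K_\ell)^+e_+\rangle .
\end{gather*}
The quantity $\Theta$ will measure the interaction across the middle block of a triple.

\begin{lemma}\label{lblock}
The eigenvalue $\Lambda(\ell)$ is simple, $\psi_\ell$ is even, and $\ell\Lambda(\ell)$ is strictly increasing. There is an $\ell$ for which $\vartheta=\beta\ell\Lambda(\ell)$ is rational, $\vartheta>1$, $\Theta(\ell)\ne0$ and $E\ne0$.
\end{lemma}

\begin{proof}
For $\ell>0$, the Fourier transform shows that $\mathcal K_\ell$ has the same nonzero spectrum as the operator on $L_2(\mathbb R)$ with kernel
\[
(2\pi)^{-1}\hat k(\omega)^{1/2}\,\hat\varpi\{\ell(\omega-\omega')\}\,\hat k(\omega')^{1/2}.
\]
This kernel is positive almost everywhere. By the Perron--Frobenius theorem, a compact self-adjoint operator with such a kernel has a simple top eigenvalue with a positive eigenfunction. By reflection symmetry that eigenfunction is even, and so is $\psi_\ell$. At $\ell=0$, the operator $\mathcal K_0$ is $k(0)>0$ times the projection on the constants.

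The kernel $\ell k(\ell\,\cdot)$ has Fourier transform $\hat k(\omega/\ell)$, which increases strictly to $1$ as $\ell\to\infty$, for every $\omega\ne0$. Hence $\ell\Lambda(\ell)$ increases strictly. Its limit is the supremum of the density of $\varpi$, which is $1$. Since $\beta>1$, we have $\beta\ell\Lambda(\ell)>1$ for large $\ell$.

By \eqref{kernel}, $\mathcal K_\ell$ extends to an entire function of $\ell$. A simple isolated eigenvalue of an analytic self-adjoint family is real analytic, and so are its unit eigenfunction and reduced resolvent \citep[Chapter VII]{kato}. Thus $\Theta$ is real analytic on $[0,\infty)$. At $\ell=0$ we have $E=\pm1$ and $e_\pm=0$, so
\[
\Theta(0)=-\Real(1/a)=-q\sin\{\pi/(2q)\}\ne0 .
\]
The zeros of $\Theta$ are therefore isolated, and a rational $\vartheta>1$ can be chosen to avoid them. Finally, $E=0$ would imply $\Theta=0$.
\end{proof}

Fix this $\ell$ and $\vartheta$. For a large even $M$, take the quantiles of $\varpi$ of orders $(i-1/2)/M$, $1\le i\le M$, multiply them by $\vartheta M$, and round them symmetrically to the nearest integers. Their gaps before rounding are at least $\vartheta>1$, so we get $M$ distinct sites. A \emph{block} $B$ is an integer translate of this set.

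Identify a vector $v$ on $B$ with the step function equal to $\sqrt Mv_i$ on the $i$th quantile interval of $\varpi$. This is an isometry into $L_2(\varpi)$. If $\vartheta M/h\to\ell'$, Lemma~\ref{lkernel} shows that $K_{BB}$ converges to $(\beta\ell'/\vartheta)\mathcal K_{\ell'}$, with uniform convergence of kernels. The top eigenvalue of the limit crosses $1$ exactly at $\ell'=\ell$. The top eigenvalue of $K_{BB}$ is Lipschitz in $h$, because the symbol of $k_h$ is. Bisection therefore finds a rational $h\sim\vartheta M/\ell$ for which this eigenvalue is within $\tau^6$ of $1$. We take $M$ close to a suitable fixed multiple of $n^{1-\gamma/(2q)}$, so that $\lambda=(h/n)^{2q}$ lies in $[n^{-\gamma},2n^{-\gamma}]$.

Now $K_{BB}\to\mathcal K_\ell/\Lambda$ and $\beta M/h\to1/\Lambda$. The other eigenvalues of $K_{BB}$ are at most $1-c$. Its top unit eigenvector $\psi$ is even or odd, and converges to $\psi_\ell$ for a suitable sign, so it is even. Put $\kappa=\sum_i\psi_i^4/12\ge1/(12M)$.

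Write $\zeta_h=\zeta_{q,h}$ and $a_h=2a_{q,h}$. For the block centered at $0$, let $E_h=M^{-1/2}\sum_i\psi_ie^{-\zeta_hi/h}$, so that $E_h\to E$. For a site $i$ beyond this block, and a second block beyond it centered at $d>0$, Lemma~\ref{lkernel} gives
\begin{align}
(K\psi)_i&=\frac{\beta\sqrt M}h\Big\{\Real(a_hE_he^{-\zeta_h|i|/h})+O(e^{-(\Real\zeta_h+c)|i|/h})\Big\},\label{tail}\\
\psi(\cdot-d)^\top K\psi&=\frac{\beta M}h\Big\{\Real(a_hE_h^2e^{-\zeta_hd/h})+O(e^{-(\Real\zeta_h+c)d/h})\Big\}.\label{direct}
\end{align}
At distances of at least $ch\log(1/\tau)$, the error terms are $O(1/n)$ times the amplitude of the main terms.

\subsubsection*{Placing the blocks}

Let $d_0$ be the integer nearest to a zero of the main term in \eqref{direct}, chosen so that $e^{-d_0\Real\zeta_h/h}\asymp\tau^2$. Consider blocks $S$ and $T$ centered at $0$ and $d$, where $|d-d_0|\le h^{2/3}$, with eigenvectors $\psi_S$ and $\psi_T$.

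By \eqref{tail}, $K\psi_S$ and $K\psi_T$ are damped sinusoids with periods of order $h$. So there is a site within $Ch$ of $d_0/2$ at which both have absolute value of order $\tau h^{-1/2}$. Let the \emph{link} $L$ consist of $\lfloor\sqrt h\rfloor$ consecutive sites starting there. Put $e_S=K_{LS}\psi_S$ and $e_T=K_{LT}\psi_T$. Up to factors $1+o(1)$, the entries of each vector are constant on $L$ and independent of $d$ in the stated range. Hence
\begin{equation}\label{link}
\|e_S\|^2\asymp\|e_T\|^2\asymp|e_S^\top e_T|\asymp\tau^2h^{-1/2},\qquad\|K_{LL}\|=O(h^{-1/2}).
\end{equation}
For $p\in[1/4,3/4]$, define
\[
\Gamma(p)=\psi_S^\top K\psi_T+e_S^\top(p^{-1}I-K_{LL})^{-1}e_T .
\]
The second term is $\{p+o(1)\}e_S^\top e_T$, and $\Gamma'(p)=\{1+o(1)\}e_S^\top e_T$. As $d$ runs through its range, the first term moves between values of opposite signs and of order $\tau^2h^{-1/3}$, in steps of size $O(\tau^2/h)$. We can therefore fix $d$ so that $\Gamma(1/2)=o(\tau^2h^{-1/2})$. Then $\Gamma$ has a zero $p_0=1/2+o(1)$.

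The $j$th triple consists of blocks $S_j,T_j,S'_j$ at successive distances $d$, with a translate of the link in each of its two gaps. The distance from $S'_j$ to $S_{j+1}$ is a fixed integer in $[2d,2d+Ch]$ at which \eqref{direct} has absolute value of order $\tau^4$. We center $S_1$ at $\lfloor3n/4\rfloor$. The union $A_0$ of all these blocks and links then lies in an interval of length $o(n)$.

Call each block or link a \emph{piece}. Give the five pieces of the $j$th triple the ranks $8j,\dots,8j+4$, from left to right. If pieces $Q$ and $Q'$ differ in rank by $r\ge1$, then
\begin{equation}\label{hop}
\|K_{QQ'}\|\le h^{-1}(|Q||Q'|)^{1/2}(C\tau)^r .
\end{equation}

\subsubsection*{Tuning the Hessian}

We next choose reference memberships $m^0$ on $A_0$. On each link let $m_i^0=\sqrt{1-p}$, with its own $p\in[1/4,3/4]$, so that $\Phi''(m_i^0)=1/p$. On each block $B$ let $m_i^0=\pm\{\Delta_B/(1+\Delta_B)\}^{1/2}$, with $\Delta_B\in[0,1]$ and with opposite signs on the two halves. There $\Phi''(m_i^0)=1+\Delta_B$.

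Write the Hessian of $F_{A_0}$ at $m^0$ as $\mathcal A=\mathcal A_0-K'$, where $K'$ holds the entries of $K$ between different pieces. Let $U$ have as its columns the eigenvectors $\psi$ of the $3N$ blocks, with signs to be chosen, and let $\mathcal V$ be their orthogonal complement. Each column of $U$ is an eigenvector of $\mathcal A_0$, with eigenvalue $\Delta_B+O(\tau^6)$. On $\mathcal V$, the quadratic forms of $\mathcal A_0$ and $\mathcal A$ are at least $c\|v\|^2$.

Let $\mathcal R$ be the inverse of $\mathcal A_0$ on $\mathcal V$, extended by zero, and set
\begin{equation}\label{schur}
\Psi=\sum_{r\ge0}(\mathcal RK')^rU,\qquad
\mathcal S=\Psi^\top\mathcal A\Psi=U^\top\mathcal A_0U-\sum_{r\ge0}U^\top K'(\mathcal RK')^rU .
\end{equation}
We have $U^\top\Psi=I$, and the range of $\mathcal A\Psi$ is orthogonal to $\mathcal V$; this gives the last equality. Thus $\mathcal S$ is the Schur complement of $\mathcal A$ on the block variables.

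\begin{lemma}\label{ltune}
There are $\rho_1,\rho_2\asymp1$, and choices of the signs in $U$, of the link parameters and of $\Delta_B\asymp\tau^2h^{-1/2}$, such that $\mathcal S=\nabla^2P(0)+O^*(\tau^6)$, with $P$ as in \eqref{P}.
\end{lemma}

\begin{proof}
The matrix $\mathcal R$ has no entries between different pieces. So the last series in \eqref{schur} is a sum over walks from piece to piece. Define the length of a walk as the sum of its absolute changes of rank. At most $4^r$ walks of length $r$ start at a given piece, and each contributes at most $(C\tau)^r$ by \eqref{hop}. Walks between blocks have even length. Up to $O^*(\tau^6)$, we may thus keep only walks of lengths $2$ and $4$.

We will have $p=p_0+O^*(\tau^2)$ on every link and $\Delta_B=O(\tau^2)$ on every block. As $\mathcal R$ is Lipschitz in these parameters, walks of length $4$ may be evaluated at $p=p_0$ and $\Delta_B=0$, at a further cost $O^*(\tau^6)$. Walks of length $2$ have no intermediate block, and do not depend on the $\Delta_B$.

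\emph{Different triples.} Only the direct steps between $S'_j$ and $S_{j+1}$ remain. Their absolute value is $\rho_2\tau^4$, with $\rho_2\asymp1$.

\emph{The pair $S_j,S'_j$.} Only monotone walks remain. Those that visit a link contribute $O(h^{-1/2}\tau^4)$, by \eqref{hop}. The other two are the direct step and the walk through $T_j$.

Put $Z=a_hE_he^{-\zeta_hd/h}$. Our choice of $d$ gives $\Real(ZE_h)=o(\tau^2)$. Hence $Z=\ii Z_0\bar E+o(\tau^2)$ for a real $Z_0$ with $|Z_0|\asymp\tau^2$. By \eqref{direct}, the direct step contributes
\[
\Lambda^{-1}\Real(Z^2/a)+o(\tau^4)=-\Lambda^{-1}Z_0^2\Real(\bar E^2/a)+o(\tau^4).
\]
By \eqref{tail}, the restrictions of $K\psi_{S_j}$ and $K\psi_{S'_j}$ to $T_j$, viewed as step functions, are $Z_0e_-/\Lambda$ and $Z_0e_+/\Lambda$ up to $o(\tau^2)$. On $T_j$, the matrix $\mathcal R$ converges to $\Lambda(\Lambda-\mathcal K_\ell)^+$. The total contribution is therefore
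\[
Z_0^2\Theta(\ell)/\Lambda+o(\tau^4).
\]
By Lemma~\ref{lblock}, its absolute value is $\rho_1\tau^4$ with $\rho_1\asymp1$, and it is the same for all $j$. Keeping the sign of $\psi_{S_1}$, choose the signs successively along $S'_1,S_2,S'_2,\dots$ so that the entries of $\mathcal S$ found so far are $-\rho_1\tau^4$ and $-\rho_2\tau^4$.

\emph{The pairs $S_j,T_j$ and $T_j,S'_j$.} Each entry is $\pm\Gamma(p)$, for the parameter $p$ of the link in between, plus a fixed term $O(\tau^4)$. The targets are $\pm\rho_1\tau^4\eta w_j$. Since $\Gamma(p_0)=0$ and $|\Gamma'|\asymp\tau^2h^{-1/2}$, each target is attained at some $p=p_0+O^*(\tau^2)$.

\emph{The diagonal.} The entry of a block $B$ is $\Delta_B+O(\tau^6)$ minus the sum over closed walks. Every block is adjacent to a link, so by \eqref{link} this sum is positive and of order $\tau^2h^{-1/2}$. The target is $O^*(\tau^4)$. Take $\Delta_B$ to be the target plus this sum.
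\end{proof}

\subsubsection*{The global minimum}

Choose the linear term
\begin{equation}\label{field}
b=\Phi'(m^0)-Km^0-U\nabla P(0).
\end{equation}
Put $\Phi_i(x)=\Phi(m_i^0+x)-\Phi(m_i^0)-\Phi'(m_i^0)x$. Then $F_{A_0}(m^0+\delta)-F_{A_0}(m^0)=G_0(\delta)$, where
\[
G_\varphi(\delta)=\sum_{i\in A_0}\Phi_i(\delta_i)-\tfrac12\delta^\top K\delta+\nabla P(0)^\top U^\top\delta-\varphi^\top\delta .
\]
The vector $\varphi$ will account for the amplifier. Decompose $\delta=\Psi\xi+v$, with $\xi=U^\top\delta$ and $v\in\mathcal V$. Write $X=\|\xi\|$ and $V=\|v\|$, and let
\[
\bar\rho=\Big(\frac N{\rho_1}+\frac{N+1}{\rho_2}\Big)^{-1},\qquad\Omega=\min_{z\in\{-1,1\}^N}(w^\top z-1/4)^2 .
\]

\begin{lemma}\label{lmin}
If $\|\varphi\|=O^*(\tau^7)$, then
\[
\min G_\varphi=-P(0)+\tfrac12\bar\rho\,\tau^8\eta^2\{\Omega+O^*(\eta)\}.
\]
Every near-minimizer has $X=O^*(\tau^2)$ and $V=O^*(\tau^4)$. It also satisfies, for some $z$ attaining $\Omega$,
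\[
s_1=(\bar\rho/\rho_2)\,\tau^2\eta\,\{1/4-w^\top z+O^*(\eta^{1/2})\}.
\]
\end{lemma}

\begin{proof}
\emph{Localization.} On a link, $\Phi_i(x)\ge x^2/2$ and $\|K_{LL}\|\le1/2$. On a block, $m_i^0=O(\tau)$, so $\Phi_i(x)\ge x^2/2+x^4/12-C\tau$ on the whole domain, while $K_{BB}\preceq(1+\tau^6)I$. The terms between pieces and the linear terms are $O^*(\tau)$. Since $G_\varphi(0)=0$, a near-minimizer has $\|\delta\|=O^*(\tau^{1/4})$. The same bound holds for $X$ and $V$.

\emph{Expansion.} The quadratic part of $G_\varphi$ is $\frac12\xi^\top\mathcal S\xi+\frac12v^\top\mathcal Av$. By \eqref{hop} and \eqref{schur}, the restriction of $\delta$ to a link has norm $O^*(\tau X+V)$. The terms of higher order on the links therefore total $O^*(\tau^3X^3+V^3)$.

On a block $B$ we have $\delta=\xi_B\psi_B+r$, with $\|r\|=O^*(\tau^2X+V)$. For $|x|\le1/2$,
\[
\Phi_i(x)=\tfrac12(1+\Delta_B)x^2\pm c_Bx^3+\tfrac1{12}x^4+O(\tau x^4+x^6),\qquad c_B=O(\tau),
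\]
with opposite signs on the two halves. Because $\psi$ is even, $\sum_i\pm\psi_i^3=0$. The cubic terms thus sum to $O\{\tau(X^2\|r\|+\|r\|^3)\}$. The quartic terms sum to $\kappa\xi_B^4+O(X^3\|r\|+\|r\|^4)$. Together with Lemma~\ref{ltune}, this gives
\begin{equation}\label{expand}
G_\varphi(\delta)=P(\xi)-P(0)+\kappa\sum_{j=1}^N(s_j^4+s_j'^4)+\tfrac12v^\top\mathcal Av+\mathrm{Err},
\end{equation}
where
\[
\mathrm{Err}=O^*\big\{\tau^7X+\tau^6X^2+\tau^3X^3+\tau X^4+X^6+(\tau^7+\tau X^2+X^3)V+V^3\big\}.
\]
By localization and the inequality of arithmetic and geometric means, the terms of $\mathrm{Err}$ containing $V$ are at most $\frac14v^\top\mathcal Av+O^*(\tau^{14}+\tau^2X^4+X^6)$.

Next, $(t^2-\tau^4)^2\ge t^4/2-\tau^8$ and $P(0)=O^*(\tau^8)$. So the first three terms in \eqref{expand} add up to at least $n^{-C}X^4-O^*(\tau^8)$. This absorbs the errors $\tau X^4$ and $X^6$. At a near-minimizer we obtain
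\[
X^4=O^*(\tau^8+\tau^7X+\tau^6X^2+\tau^3X^3).
\]
It follows that $X=O^*(\tau^2)$, and then
\begin{equation}\label{below}
G_\varphi(\delta)\ge P(\xi)-P(0)+cV^2-O^*(\tau^9).
\end{equation}

\emph{Minimizing $P$.} Let $r_0,\dots,r_{2N}$ be the quantities squared inside the braces of \eqref{P}, with $r_0=s_1$, and let $\rho_{(l)}\in\{\rho_1,\rho_2\}$ be their weights. Their sum telescopes to $\Sigma=\eta(\tau^2/4-w^\top t)$, and
\begin{equation}\label{springs}
\sum_l\rho_{(l)}r_l^2=\bar\rho\Sigma^2+\sum_l\rho_{(l)}\big(r_l-\bar\rho\Sigma/\rho_{(l)}\big)^2 .
\end{equation}
Take $v=0$ and $t=\tau^2z$, with $z$ attaining $\Omega$. Choose the $s_j,s'_j$ so that the last sum in \eqref{springs} vanishes. They are $O^*(\tau^2\eta)$, so their fourth powers are $O^*(\tau^9)$. By \eqref{expand},
\begin{equation}\label{above}
\min G_\varphi\le-P(0)+\tfrac12\bar\rho\tau^8\eta^2\Omega+O^*(\tau^9).
\end{equation}

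Now consider any near-minimizer. By \eqref{below} and \eqref{above}, $P(\xi)+cV^2=O^*(\tau^8\eta^2)$. This bounds $V$, and gives $t_j=\tau^2\{z_j+O^*(\eta)\}$ for some signs $z_j$. Hence $\Sigma=\tau^2\eta\{1/4-w^\top z+O^*(\eta)\}$, and by \eqref{springs},
\[
P(\xi)\ge\tfrac12\bar\rho\tau^8\eta^2\{(w^\top z-1/4)^2-O^*(\eta)\}+\tfrac12\rho_2\tau^4(s_1-\bar\rho\Sigma/\rho_2)^2 .
\]
Comparing again with \eqref{below} and \eqref{above} gives the stated minimum. It also gives $(w^\top z-1/4)^2\le\Omega+O^*(\eta)$ and $s_1-\bar\rho\Sigma/\rho_2=O^*(\tau^2\eta^{3/2})$. The values $(i-1/4)^2$ for distinct integers $i$ differ by at least $1/2$, so $z$ attains $\Omega$.
\end{proof}

The values of $w^\top z$ form a symmetric set of integers. If a partition exists, then $\Omega=1/16$, attained only at $w^\top z=0$. Otherwise $\Omega\ge9/16$, attained only at a value $w^\top z\ge1$. Thus every near-minimizer satisfies
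\begin{equation}\label{sign}
|s_1|\ge(nW)^{-C}\tau^2\eta,\qquad s_1>0\iff\text{a partition exists}.
\end{equation}

\subsubsection*{Proof of part (c)}

The construction takes polynomial time. By Lemma~\ref{lkernel}, a central column of the rational matrix $H$ gives $k_h$ to within any fixed power of $\tau$. Positions are found by scanning $O(n)$ candidates. The other operations are bisection, matrix inversion, evaluation of elementary functions, computing an eigenvector with a constant spectral gap, and solving monotone equations with slope at least $\tau^3$ in absolute value. So $b$ can be computed to within $\tau^{20}$, and clearly $\|b\|_\infty\le n$.

Apply Lemma~\ref{ldata} with $A=A_0$, and Lemma~\ref{lmin} with $\varphi=0$. Knowing $\min J$ to within $\epsilon=\tau^9$ determines $\Omega$ to within $O^*(\eta)$, and so decides the instance. An $\epsilon$-optimal curve does the same, on evaluating $J$ at the natural spline through its fitted values. Finally, $\epsilon^{-c}=(nW)^{9C_0c}$, so the statement under ETH follows from Section~2.3 when $c$ is small enough.

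\subsubsection*{Proof of parts (a) and (b)}

Let $\chi\in(0,\vartheta-1)$ be a small constant. Define a \emph{dense block} like a block, with the same scale $\vartheta M$, but with $M'=\lfloor(1+\chi)M\rfloor$ quantiles. Its matrix converges to $(1+\chi)\mathcal K_\ell/\Lambda$. So its top eigenvalue lies in $[1+\chi/2,1+2\chi]$, and the others are at most $1-c$. Its top unit eigenvector $\psi'$ converges to $\psi_\ell$. The eigenvalue equation gives $\|\psi'\|_\infty\le C/\sqrt{M'}$, and hence $\|\psi'\|_1\ge c\sqrt{M'}$. Formula \eqref{direct} holds when one or both blocks are dense, with the same limit $E$ and a positive prefactor of order one.

Place dense blocks $B_1,B_2,\dots$ to the left of $S_1$, until site $n/4$ is reached. Choose the distance $d_1$ from $S_1$ to $B_1$ so that $e^{-d_1\Real\zeta_h/h}\asymp\tau^7$, and so that the interaction of their eigenvectors is at least $c\tau^7$. Choose the distance $d_2$ between successive dense blocks so that $\varsigma=e^{-d_2\Real\zeta_h/h}$ is close to a small constant, and so that the interaction of their eigenvectors is at least $c\varsigma$. Both choices are possible by \eqref{direct}.

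In the next two steps, $c$ and $C$ do not depend on $\chi$ or $\varsigma$. We fix $\chi$ first and $\varsigma$ second. There are then of order $n/h$ dense blocks.

Let $A$ be the union of $A_0$ and the dense blocks. Extend $m^0$ and $U$ by zero, define $b$ on $A$ by \eqref{field}, and apply Lemma~\ref{ldata}. Let $m=m^0+\delta$ be the memberships on $A$ of any minimizer of $J$. They form a near-minimizer of $F_A$. With the dense blocks held fixed, the restriction of $\delta$ to $A_0$ is a near-minimizer of $G_\varphi$, with $\|\varphi\|=O^*(\tau^7)$. Thus Lemma~\ref{lmin} and \eqref{sign} apply.

\emph{Each dense block has a definite sign.} On $B_l$, write $m=\sqrt{M'}(\theta_l\psi'+v_l)$ with $v_l\perp\psi'$, so that $|\theta_l|\le1$. The terms internal to this block, divided by $M'$, satisfy
\[
\frac1{M'}\Big\{\sum_{i\in B_l}\Phi(m_i)-\frac12m^\top K_{B_lB_l}m\Big\}\ge-\chi\theta_l^2+c\|v_l\|^2 .
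\]
At the alternative $\sqrt{M'}\theta\psi'$, for small $\theta$, the left side is at most $-\chi\theta^2/4+C\theta^4$. This is at most $-c\chi^2$ when $\theta$ is a small multiple of $\sqrt\chi$. The interaction of $B_l$ with all other pieces is at most $C\varsigma M'$ in absolute value, whatever their memberships. For small $\varsigma$, near-minimality therefore forces
\begin{equation}\label{dense}
|\theta_l|\ge c\sqrt\chi,\qquad\|v_l\|\le C\sqrt\chi\,|\theta_l| .
\end{equation}

\emph{All these signs equal the sign of $s_1$.} Cut $A$ immediately to the right of a dense block, and let $\mathcal I=\delta_{\rm left}^\top K\delta_{\rm right}$. As a function of $\delta$, the criterion has no linear term on the dense blocks, and $\Phi$ is even. Negating all memberships to the left of the cut thus changes $F_A$ by $2\mathcal I$. Hence $\mathcal I\ge-\tau^{10}$.

For the cut between $B_{l+1}$ and $B_l$, these two blocks contribute $M'\theta_l\theta_{l+1}$ times a factor of at least $(c-C\sqrt\chi)\varsigma$, by \eqref{dense}. All other pairs contribute $O(M'\varsigma^2)$. For small $\chi$, and then small $\varsigma$, this implies $\theta_l\theta_{l+1}>0$.

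For the cut between $B_1$ and $S_1$, recall from Lemma~\ref{lmin} that $\delta=s_1\psi+O^*(\tau^4)$ on $S_1$. Also, $\delta=O^*(\tau^3)$ on the links and $\delta=O^*(\tau^2)$ on the other blocks of $A_0$. The interactions of these pieces with the dense blocks are $O^*(\tau^7)$, $O^*(\tau^8)$ and $O^*(\tau^9)$, respectively. Consequently
\[
\mathcal I=\sqrt{M'}\,\tau^7s_1\{c_1\theta_1+O(\varsigma)\}+O^*(\tau^{11}),\qquad c_1\ge c-C\sqrt\chi .
\]
By \eqref{sign} and \eqref{dense}, the main term has the sign of $s_1\theta_1$ and absolute value at least $(nW)^{-C}\tau^9\eta$. This is much larger than $\tau^{10}$, so $s_1\theta_1>0$.

\emph{Reading the answer.} Let
\[
\mathcal T(m)=\sqrt{M'}\sum_l\psi'^\top m_{B_l}=M'\sum_l\theta_l .
\]
This linear functional has bounded coefficients. We have shown that, for every minimizer of $J$, $\mathcal T(m)\ge cn$ if a partition exists and $\mathcal T(m)\le-cn$ otherwise. Posterior memberships are $\nu$-Lipschitz functions of the fitted values. Fitted values within a small enough constant of a minimizer in $\|\cdot\|_n$ therefore determine the sign of $\mathcal T(m)$. This proves (a).

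For (b), code the labels as $\hat z_i=1$ if $m_i>0$ and $\hat z_i=-1$ otherwise. On $B_l$, the product $\theta_l\psi'_i\hat z_i$ can be negative only where $|\psi'_i|\le|v_{l,i}/\theta_l|$. Hence, by \eqref{dense},
\[
\operatorname{sign}(\theta_l)\,\psi'^\top\hat z_{B_l}\ge\|\psi'\|_1-2\|v_l/\theta_l\|_1\ge(c-C\sqrt\chi)\sqrt{M'} ,
\]
with $c$ and $C$ independent of $\chi$. So $\mathcal T(\hat z)$ has the same sign as $\mathcal T(m)$, and is also of order $n$. Changing a small enough fraction of the labels cannot alter this sign. \qed

\end{document}
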